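\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Penalty-Free Learning of Vector-Space Markov Random Fields via Normalizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that many vector-space Markov random fields (VS-MRFs) can be learned in high dimensions with no regularization. Suppose that no node family has a line in its natural parameter space, as is the case for gamma, beta and Dirichlet nodes. Then ordinary maximum likelihood on the complete graph, with $p$ nodes and $n$ samples, has Kullback--Leibler error $O(\sqrt{\log p/n})$ per node once $n\ge\log^3p$. We assume only moment bounds, with no sparsity, sign or mixing condition, and we prove a matching minimax lower bound. For general families we identify the block of each edge matrix that still needs a penalty. For two Gaussians of unknown variance, it is one entry out of four. Poisson nodes also need no penalty, at the cost of a logarithm. Finally, we show that thresholded node-wise estimates recover the graph without a penalty, and we find a sharp threshold for their existence. For a beta node with uniform data and independent exponential covariates, it lies at $\log p=(1-\log2)\,n$.
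\end{abstract}

\section{Introduction}
\label{sec:intro}

A Markov random field (MRF) can be tailored to a data type by prescribing an exponential family for each variable given all the others. The idea goes back to Besag \cite{besag}. It was extended to families with several parameters by Hardouin and Yao \cite{hy}, and developed for high-dimensional data by Yang et al.\ \cite{yang}. Tansey, Madrid Padilla, Suggala and Ravikumar \cite{tansey} allowed nodes with values in vector spaces. Their VS-MRFs accommodate Dirichlet nodes, gamma nodes of unknown shape, Gaussian nodes of unknown variance, and point-inflated versions of these.

A pairwise model on $p$ nodes has order $p^2$ parameters, so \cite{tansey} fits it with a sparse group lasso penalty. That paper also notes that many of its families have restricted natural parameter spaces, and it enforces these \emph{domain constraints} at the observed samples. But a normalizable model must satisfy them at almost every configuration, observed or not. This raises a question: how much of the penalty is still needed once the constraints are enforced everywhere?

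Guarantees for non-Gaussian MRFs with $p\gg n$ usually rely on a penalty or on a norm bound supplied by the user \cite{yang,tansey,km,wu,shah,ren}. For exponential and Poisson nodes, the restrictions needed for normalizability are imposed in addition to the penalty \cite{yang,chen}. A separate line of work shows that an \emph{assumed} sign pattern can replace a penalty. Slawski and Hein \cite{sh13} and Meinshausen \cite{mein} proved this for non-negative least squares on suitable designs. For Gaussians with non-negative partial correlations, the constrained maximum likelihood estimator (MLE) exists from two samples \cite{sh15,luz}. Closest to our work, Soloff, Guntuboyina and Jordan \cite{soloff} showed that this estimator attains the minimax rate $\sqrt{\log p/n}$ in the symmetrized Stein loss. We follow their strategy of bounding the $\ell_1$ norm of the estimate by its own loss. Their bound uses properties of $M$-matrices and the explicit Gaussian likelihood.

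In short, the known penalty-free guarantees concern least squares or Gaussian likelihoods, and they restrict the model. We prove such guarantees for \emph{unrestricted} likelihoods with no closed form. Call a family \emph{pointed} if its natural parameter space contains no line. Our results are as follows.
\begin{itemize}
\item If all nodes are pointed, the ordinary MLE over all pairwise VS-MRFs is consistent, in Kullback--Leibler divergence per node, as soon as $n\gg\log^2p$ (Theorem~\ref{thm:joint}). For gamma and Dirichlet nodes, among others, it is minimax rate-optimal when $\log^3p\le n\le p$ (Theorem~\ref{thm:lower}).
\item For arbitrary regular families, it suffices to penalize one explicit \emph{free block} of each edge matrix (Theorem~\ref{thm:joint}). For the families in the experiments of \cite{tansey}, the penalty on the free blocks cannot be dropped (Proposition~\ref{prop:fail}).
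\item The ordinary MLE is also consistent for $p\gg n$ in Poisson MRFs, although a Poisson node has no domain constraint of its own (Theorem~\ref{thm:poisson}).
\item At a pointed node, the unpenalized conditional likelihood recovers the neighborhood after thresholding, with no incoherence or degree condition (Theorem~\ref{thm:node}). In a Dirichlet example we find the exact exponential scale of $p$ at which this estimator ceases to exist (Theorem~\ref{thm:sharp}).
\end{itemize}
To our knowledge, these are the first consistency results with $p\gg n$ for an MLE over all pairwise interactions that is neither penalized nor restricted to a submodel. The main step is a resampling argument (Lemma~\ref{lem:coercive}) that bounds the size of a parameter by its divergence from the truth, without evaluating a partition function.

Section~\ref{sec:background} recalls pairwise VS-MRFs. Section~\ref{sec:domain} shows that domain constraints imply a group lasso bound. Section~\ref{sec:learning} states the statistical guarantees, and Section~\ref{sec:case} gives the sharp threshold. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

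\section{Background: Pairwise VS-MRFs}
\label{sec:background}

Let $V=\{1,\dots,p\}$ with $p\ge2$. Node $r$ has a sample space $\mathcal X_r$, a base measure $\mu_r$ and a sufficient statistic $B_r:\mathcal X_r\to\R^{m_r}$. Its family is
\[
P_{r,\eta}(dx)=e^{\ip{\eta}{B_r(x)}-A_r(\eta)}\mu_r(dx),\qquad \eta\in\Theta_r=\{\eta:A_r(\eta)<\infty\},
\]
where $A_r$ is the log-partition function. The families come from a fixed finite list. Each is minimal, and regular in the sense that $\Theta_r$ is open and non-empty. After tilting and normalizing $\mu_r$, we may assume that $0\in\Theta_r$ and that $\mu_r$ is a probability measure.

Let $K_r$ be the closed convex hull of the support of $B_r$ under $\mu_r$. We use the standard facts that $\nabla^2A_r$ is positive definite on $\Theta_r$ and that $\nabla A_r$ is a homeomorphism from $\Theta_r$ onto the interior of $K_r$ \cite[Chapters 2--3]{brown}. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm.

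Write $B_r$ for $B_r(x_r)$, and put $\mu=\bigotimes_r\mu_r$ and $\theta_{tr}=\theta_{rt}^T$. A pairwise VS-MRF is a law $P_\theta=e^{H_\theta-A(\theta)}\mu$, where
\begin{equation}
H_\theta(x)=\sum_r\ip{\theta_r}{B_r}+\sum_{r<t}\ip{B_r}{\theta_{rt}B_t},\qquad A(\theta)=\log\int e^{H_\theta}\,d\mu .
\end{equation}
We call $\theta$ \emph{normalizable} if $A(\theta)<\infty$. In that case the law of $X_r$ given $X_{-r}$ is $P_{r,\eta_r}$, with
\[
\eta_r=\eta_r(x)=\theta_r+\sum_{t\ne r}\theta_{rt}B_t .
\]
Let $P_n$ denote the average over $n$ samples. The estimator of \cite{tansey} minimizes the node-conditional loss
\begin{equation}
\label{eq:nodeloss}
\ell_r(\theta_{r\cdot})=P_n\big[A_r(\eta_r)-\ip{\eta_r}{B_r}\big],\qquad \theta_{r\cdot}=(\theta_r,(\theta_{rt})_{t\ne r}),
\end{equation}
plus a penalty on every entry of every $\theta_{rt}$.

The loss \eqref{eq:nodeloss} is finite when $\eta_r\in\Theta_r$ at the $n$ samples. This requirement alone does not prevent interpolation. Once the design has rank $n$, the $n$ fitted natural parameters are arbitrary, and for a Dirichlet node the loss is unbounded below.

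\section{Domain Constraints as a Group Lasso}
\label{sec:domain}

We call $\theta_{r\cdot}$ \emph{admissible} if
\begin{equation}
\label{eq:adm}
\theta_r+\sum_{t\ne r}\theta_{rt}y_t\in\overline{\Theta}_r\qquad\text{for all }y_t\in K_t,\ t\ne r .
\end{equation}
This is a closed convex condition. Let
\[
L_r=\{v:\Theta_r+\R v=\Theta_r\}
\]
be the lineality space of $\Theta_r$, and let $\Pi_r$ be the orthogonal projection onto it. Node $r$ is pointed exactly when $L_r=\{0\}$. Condition \eqref{eq:adm} does not restrict $\Pi_r\theta_{rt}$. Our first theorem shows that it confines the remaining part to a group lasso ball whose radius does not depend on $p$.

\begin{theorem}
\label{thm:ball}
If $\theta$ is normalizable, then $\theta_{r\cdot}$ is admissible for every $r$. Suppose that $\theta_{r\cdot}$ is admissible and that each $K_t$ contains the closed ball of radius $\rho>0$ about a point $b_t$. Put $h_r=\theta_r+\sum_{t\ne r}\theta_{rt}b_t$. Then
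\[
\sum_{t\ne r}\|(I-\Pi_r)\theta_{rt}\|\le\frac{C}{\rho}\,(1+|h_r|),
\]
where $C$ depends only on the family at node $r$.
\end{theorem}

\subsection{The free block of an edge}

Theorem~\ref{thm:ball} applies at both ends of an edge. The only part of $\theta_{rt}$ that escapes it is $\Pi_r\theta_{rt}\Pi_t$, which we call the \emph{free block}. Define
\[
F(\theta)=\sum_{r<t}\|\Pi_r\theta_{rt}\Pi_t\| .
\]
The lineality spaces of the common families are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Family & Directions spanning $L_r$\\
\hline
exponential, geometric, gamma, beta, Dirichlet & none\\
Gaussian with unknown mean and variance & coefficient of $x$\\
point-inflated gamma & coefficients of the point indicators\\
Bernoulli, categorical, Poisson & all\\
\hline
\end{tabular}
\end{center}
For example, the synthetic model of \cite{tansey} has eight nodes each of Bernoulli, gamma, Gaussian and three-category Dirichlet type. Of its $1976$ possible edge parameters, only $120$ lie in free blocks.

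Free blocks can make the likelihood degenerate. Call node $r$ \emph{square-closed} if there is a non-zero $u_r\in L_r$ such that $\ip{u_r}{B_r}^2$ is an affine function of $B_r$. This holds for Bernoulli, categorical and point-inflated nodes, using an indicator, and for Gaussians of unknown variance, using $x$. So every family in the experiments of \cite{tansey} is either pointed or square-closed. The next statement extends the classical failure of the Gaussian MLE for $p\ge n$.

\begin{proposition}
\label{prop:fail}
Suppose that at least $n$ nodes are square-closed. Let $R(\theta)$ be any finite penalty, possibly zero, that depends only on the matrices $\theta_{rt}-\Pi_r\theta_{rt}\Pi_t$. Then $A(\theta)-P_nH_\theta+R(\theta)$ has no minimizer, whatever the data.
\end{proposition}

\section{Learning without a Penalty}
\label{sec:learning}

\subsection{Notation and assumptions}

The samples are drawn independently from $P^*=P_{\theta^*}$. We write $\eta_r^*$ for the true conditional natural parameter at node $r$. We make one assumption.

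\begin{assumption}
\label{ass}
For every $r\in V$, $\E\exp(|B_r|/\Lambda)\le2$ and $\E|\eta_r^*|^2\le\Lambda^2$.
\end{assumption}

Let $\mathcal P(\Lambda)$ be the set of pairwise VS-MRFs that satisfy it. From now on, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and the list of families. Their values may change from line to line, and a Greek subscript records a further dependence. We put
\[
\eps=\sqrt{\frac{\log p}{n}}+\frac{\log^2p}{n}.
\]

The assumption allows complete graphs and strong interactions. For instance, take Dirichlet nodes, write $u_{rj}=-\log x_{rj}$, and let the conditional concentration parameters be
\begin{equation}
\label{eq:dir}
\alpha_{rj}(x)=a_{rj}+\sum_{t\ne r}\sum_l w_{rj,tl}\,u_{tl},
\end{equation}
with $w$ symmetric. Suppose that $1/K\le a_{rj}\le K$, $w\ge0$ and $\sum_{t,l}w_{rj,tl}\le K$, for some $K\ge1$. The density is at most a multiple of a product of Dirichlet$(a_r)$ densities, so $T=\max_{r,j}\E e^{u_{rj}/(2K)}$ is finite. The formula for beta moments gives $\E[e^{u_{rj}/(2K)}\mid X_{-r}]\le K'(1+\sum_l\alpha_{rl})$. By Jensen's inequality, $T\le K''(1+\log T)$, where $K'$ and $K''$ do not depend on $p$. Hence Assumption~\ref{ass} holds with $\Lambda$ independent of $p$.

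\subsection{The joint likelihood}

Consider the problem
\begin{equation}
\label{eq:joint}
\underset{\theta}{\text{minimize}}\quad J(\theta)=A(\theta)-P_nH_\theta+\lambda F(\theta),
\end{equation}
taken over all normalizable parameters on the complete graph. If all nodes are pointed, then $F\equiv0$ and \eqref{eq:joint} is ordinary maximum likelihood.

\begin{theorem}
\label{thm:joint}
Let $P^*\in\mathcal P(\Lambda)$, $\eps\le c$ and $\lambda\ge C\eps$. With probability at least $1-1/p$, problem \eqref{eq:joint} has a unique solution $\hat\theta$, and
\[
\KL(P^*\|P_{\hat\theta})\le C\eps p+3\lambda F(\theta^*).
\]
In particular, if all nodes are pointed, then with this probability the ordinary MLE exists and satisfies $p^{-1}\KL(P^*\|P_{\hat\theta})\le C\eps$.
\end{theorem}

Division by $p$ is the natural scaling, since fitting $p$ independent nodes already costs order $p/n$. The proof applies unchanged if \eqref{eq:joint} is restricted to a set of candidate edges that contains the true ones. No penalty is then needed provided each candidate edge has one pointed end.

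For a Poisson node, $\Theta_r=\R$ and Theorem~\ref{thm:ball} says nothing. However, $A_r$ grows so quickly that it acts almost as a domain constraint.

\begin{theorem}
\label{thm:poisson}
Redefine $F$ by setting $\Pi_r=0$ at every Poisson node. Then Theorem~\ref{thm:joint} holds with $C\eps p\log p$ in place of $C\eps p$. In particular, if every node is pointed or Poisson and $\eps\le c$, then with probability at least $1-1/p$ the ordinary MLE exists and satisfies $p^{-1}\KL(P^*\|P_{\hat\theta})\le C\eps\log p$.
\end{theorem}

\subsection{Optimality}

No choice of penalty can improve the worst-case rate for gamma or Dirichlet nodes. In the next statement, an estimator may return any probability distribution.

\begin{theorem}
\label{thm:lower}
Suppose that all nodes have the same family, and that $\ip uB$ is bounded below for some $u\ne0$. There are positive $\Lambda_0,p_0,c$, depending only on the family, with the following property. If $\Lambda\ge\Lambda_0$, $p\ge p_0$ and $\log p\le n\le p$, then every estimator $\hat P$ satisfies
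\[
\sup_{P^*\in\mathcal P(\Lambda)}\Prob\left(\frac1p\KL(P^*\|\hat P)\ge c\sqrt{\frac{\log p}{n}}\right)\ge\frac12 .
\]
\end{theorem}

The hypothesis holds for every family in the table. When $n\ge\log^3p$ we have $\eps\le2\sqrt{\log p/n}$. So for $\log^3p\le n\le p$, the ordinary MLE is minimax optimal up to a constant for each pointed family in the table, and up to a factor $\log p$ for the Poisson family.

\subsection{Sparsistency}

The joint likelihood involves $A(\theta)$, and we make no claim that it can be optimized efficiently. At a pointed node we can avoid $A(\theta)$ by solving
\begin{equation}
\label{eq:node}
\text{minimize}\quad\ell_r(\theta_{r\cdot})\qquad\text{subject to \eqref{eq:adm}}.
\end{equation}
This convex program has no tuning parameter, and by Theorem~\ref{thm:ball} its constraint excludes no VS-MRF.

The constraint can be made explicit. For the Dirichlet model \eqref{eq:dir}, minimizing over each simplex shows that it reads
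\[
w_{rj,tl}\ge0,\qquad a_{rj}+\sum_{t\ne r}\sum_l w_{rj,tl}\log\frac{\sum_{l'}w_{rj,tl'}}{w_{rj,tl}}\ge0\qquad\text{for each }j,
\]
where terms with $w_{rj,tl}=0$ are zero.

\begin{theorem}
\label{thm:node}
Let $P^*\in\mathcal P(\Lambda)$ and $\eps\le c$. With probability at least $1-1/p$, the following holds at every pointed node $r$, whatever the families of the other nodes. Problem \eqref{eq:node} has a solution, and every solution satisfies
\[
\max_{t\ne r}\|\hat\theta_{rt}-\theta^*_{rt}\|\le C\sqrt\eps .
\]
In particular, suppose that every non-zero $\theta^*_{rt}$ has norm at least $\kappa\in(0,1]$, and that
\[
n\ge C(\kappa^{-4}\log p+\kappa^{-2}\log^2p).
\]
Then on the same event $\{t:\|\hat\theta_{rt}\|>\kappa/2\}$ is the true neighborhood of $r$.
\end{theorem}

If $\kappa$ is unknown, the threshold $\eps^{1/3}$ works whenever $\eps\le c$ and $\kappa\ge2\eps^{1/3}$. Compared with Theorem~2 of \cite{tansey}, this result removes both penalties, the dependency and incoherence conditions, the global bounds on the derivatives of $A_r$, and the squared degree in the sample size. Its dependence on $\kappa$ is worse, and we do not claim that it is optimal.

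\section{Case Study: A Sharp Threshold for a Dirichlet Node}
\label{sec:case}

In logistic regression with Gaussian covariates, the MLE ceases to exist when $p/n$ crosses a constant \cite{cs}. The same holds for other single-index $M$-estimators \cite{kb}. Problem \eqref{eq:node} also has a sharp transition, but it occurs when $p$ is exponential in $n$. Let $\psi$ denote the digamma function.

\begin{theorem}
\label{thm:sharp}
Let node $r$ have the Dirichlet family on $k\ge2$ categories, and let the other nodes have the gamma family with known shape $\beta>0$. Suppose that under $P^*$ all nodes are independent and $X_r\sim\mathrm{Dirichlet}(a,\dots,a)$. Put
\[
\tau^*=\beta\big(\psi(ka)-\psi(a)-\log k\big)>0 .
\]
Let $n\to\infty$ with $k,a,\beta$ fixed and $(\log p)/n\to\tau\in[0,\infty)$. The probability that \eqref{eq:node} has a solution tends to $1$ if $\tau<\tau^*$, and to $0$ if $\tau>\tau^*$.
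\end{theorem}

For a uniform response on $[0,1]$ and exponential covariates, $\tau^*=1-\log2$. If the domain constraint is enforced only at the samples, the same loss is almost surely unbounded below as soon as $p\ge n$. Enforcing it everywhere therefore raises the number of covariates that can be fitted from $n$ to $e^{(\tau^*+o(1))n}$.

\section{Conclusion}
\label{sec:conclusion}

Normalizability controls every edge parameter of a VS-MRF outside the free blocks. For gamma and Dirichlet nodes there are no free blocks, and ordinary maximum likelihood is minimax rate-optimal with far more nodes than samples. Three gaps remain: the behavior of the joint MLE for $n$ between $\log p$ and $\log^3p$, the extra logarithm for Poisson nodes, and the exponent of $\kappa$ in Theorem~\ref{thm:node}. Our optimality statement is also a worst-case one, and a penalty may still give a faster rate on very sparse graphs.

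\appendix

\section{Proofs of Theorem \ref{thm:ball} and Proposition \ref{prop:fail}}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Let $\theta$ be normalizable. By Fubini's theorem, $\eta_r(x)\in\Theta_r$ for $\mu$-almost every $x$. The set of $(y_t)_{t\ne r}$ with $\theta_r+\sum_t\theta_{rt}y_t\in\overline\Theta_r$ is closed and convex. It therefore contains the product of the supports of the $B_t$, and hence $\prod_tK_t$. This proves admissibility.

Next we claim that there is a constant $C'$, depending only on $\Theta_r$, such that
\begin{equation}
\label{eq:chord}
h\pm y\in\overline\Theta_r\quad\Longrightarrow\quad|(I-\Pi_r)y|\le C'(1+|h|).
\end{equation}
Since $\overline\Theta_r$ is invariant under $L_r$, we may assume that $y\perp L_r$. If the claim fails, there are pairs $(h_i,y_i)$ with $h_i\pm y_i\in\overline\Theta_r$, $|y_i|/(1+|h_i|)\to\infty$ and $y_i/|y_i|\to v$, a unit vector orthogonal to $L_r$. Fix $s>0$. Because $0\in\Theta_r$, convexity gives $s(h_i\pm y_i)/|y_i|\in\overline\Theta_r$ for large $i$. In the limit, $\pm sv\in\overline\Theta_r$. A closed convex set that contains a line is invariant along it, and so is its interior. Thus $v\in L_r$, a contradiction.

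Now fix $j\le m_r$. Let $w_t$ be the $j$th row of $(I-\Pi_r)\theta_{rt}$, and let $v_t$ be a unit vector with $\ip{w_t}{v_t}=|w_t|$. Take $y_t=b_t\pm\rho v_t$ in \eqref{eq:adm}. This gives $h_r\pm y\in\overline\Theta_r$ for $y=\rho\sum_t\theta_{rt}v_t$. The $j$th coordinate of $(I-\Pi_r)y$ equals $\rho\sum_t|w_t|$, and by \eqref{eq:chord} it is at most $C'(1+|h_r|)$. Summing over $j$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Choose $n$ square-closed nodes and consider functions $g=a_0+\sum_ra_r\ip{u_r}{B_r}$ of them. There are $n+1$ coefficients, so some non-zero choice makes $g$ vanish at all $n$ samples. By minimality, $g$ is not $\mu$-almost everywhere zero.

Let $\theta$ be normalizable. Then $H_\theta-g^2$ equals $H_{\theta'}$ plus a constant, with $\theta'_{rt}=\theta_{rt}-2a_ra_tu_ru_t^T$ on the chosen nodes. Only node parameters and free blocks have changed, so $R(\theta')=R(\theta)$. Moreover,
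\[
A(\theta')-P_nH_{\theta'}=\log\int e^{H_\theta-g^2}d\mu-P_nH_\theta<A(\theta)-P_nH_\theta .
\]
So $\theta$ is not a minimizer.
\end{proof}

\section{Standard Inequalities}

We use the following facts. Here $\|\cdot\|_q$ is the $L^q$ norm.

\begin{enumerate}
\item[(F1)] If $Z_1,\dots,Z_n$ are i.i.d., centered, and satisfy $\|Z_1\|_q\le Kq^2$ for all $q\ge2$, then $\|n^{-1}\sum_iZ_i\|_q$ is at most a universal multiple of $K(\sqrt{q/n}+q^2/n)$. This is the moment form of \cite[Theorem 3.1]{kc} with exponent $1/2$. It applies to centered products of two sub-exponential variables. We always take $q=4\log p$. The maximum absolute value of at most $Cp^2$ such averages, with $K\le C$, then has $L^q$ norm at most $C\eps$. By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $p^{-4}$.

\item[(F2)] If $\Var\,T\ge a\sigma^2>0$ and $\E(T-\E T)^4\le a'\sigma^4$, then $\Prob(|T|\ge c'\sigma)\ge c'$ and $\Prob(T>\E T)\ge c'$, where $c'>0$ depends only on $a$ and $a'$. For the first bound, apply the Paley--Zygmund inequality to $(T-T')^2$, with $T'$ an independent copy. For the second, H\"older's inequality gives $\Prob(S>0)\ge(\E S^2)^2/(4\E S^4)$ for centered $S$.

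\item[(F3)] For probability measures $P,Q,\mu$, a $Q$-integrable function $f$ and an event $E$,
\[
\log\int e^fd\mu\ge\E_Qf-\KL(Q\|\mu),\qquad P(E)\log\frac1{Q(E)}\le\KL(P\|Q)+\log2 .
\]

\item[(F4)] If the $f_t\ge0$ are functions of independent variables, and each variable enters exactly $d$ of them, then $\E\prod_tf_t\le\prod_t\|f_t\|_d$ \cite{finner}.

\item[(F5)] Let $\xi_i$ be independent uniform signs, let $\chi_i:\R\to\R$ be $1$-Lipschitz with $\chi_i(0)=0$, and let $\mathcal Z\subset\R^n$ be bounded. Then for $q\ge1$ \cite[Theorem 4.12]{lt},
\[
\Big\|\sup_{z\in\mathcal Z}\Big|\sum_i\xi_i\chi_i(z_i)\Big|\Big\|_q\le2\,\Big\|\sup_{z\in\mathcal Z}\Big|\sum_i\xi_iz_i\Big|\Big\|_q .
\]
\end{enumerate}

\section{Proofs of Theorems \ref{thm:joint} and \ref{thm:poisson}}
\label{app:joint}

Let $P^*\in\mathcal P(\Lambda)$, and put
\[
b_r=\E B_r,\qquad Y_r=B_r-b_r,\qquad M_r=\E[B_r\mid X_{-r}]=\nabla A_r(\eta^*_r).
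\]
By Jensen's inequality, $M_r$ satisfies the same exponential moment bound as $B_r$. For any $\theta$, define $h_r$ as in Theorem~\ref{thm:ball}, using these points $b_t$. Then $\eta_r=h_r+\sum_t\theta_{rt}Y_t$, and $H_\theta$ differs by a constant from
\begin{equation}
\label{eq:centered}
\bar H_\theta=\sum_r\ip{h_r}{Y_r}+\sum_{r<t}\ip{Y_r}{\theta_{rt}Y_t}.
\end{equation}
We use the norm $N=N_1+N_2$, where $N_1(\theta)=\sum_r|h_r|$ and $N_2(\theta)=\sum_{r<t}\|\theta_{rt}\|$. For normalizable $\theta$ we write $D(\theta)=\KL(P^*\|P_\theta)$.

The first lemma shows that the true conditionals are usually far from degenerate, so that their means can be moved at a bounded cost in entropy.

\begin{lemma}
\label{lem:good}
\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1/2]$ there are compact sets $\mathcal K_{r,\gamma}\subset\Theta_r$, depending only on $\gamma$, $\Lambda$ and the family at $r$, such that the event $G_{r,\gamma}=\{\eta_r^*\in\mathcal K_{r,\gamma}\}$ has probability at least $1-\gamma$. There is a constant $\rho_\gamma\in(0,1]$ such that, for $|v|\le\rho_\gamma$, the random parameter
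\[
\zeta_r(v)=(\nabla A_r)^{-1}(M_r+v\one_{G_{r,\gamma}})
\]
is well defined and satisfies $\E\,\KL(P_{r,\zeta_r(v)}\|\mu_r)\le C_\gamma$.
\item[(b)] Put $\rho=\rho_{1/2}/2$. For $|v|\le\rho$ there is a law $Q_r$ on $\mathcal X_r$ with $\E_{Q_r}B_r=b_r+v$ and $\KL(Q_r\|\mu_r)\le C$. In particular, $b_r+v\in K_r$.
\item[(c)] $\KL(P^*\|\mu)\le Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal K_{r,\gamma}=\{\eta\in\Theta_r:|\eta|\le R,\ |\nabla A_r(\eta)|\le R\}$. By Markov's inequality, $R=C/\gamma$ gives the required probability. On this set, convexity gives $A_r(\eta)\le A_r(0)+\ip{\nabla A_r(\eta)}{\eta}\le R^2$. By Fatou's lemma its limit points lie in $\Theta_r$, so it is compact.

The image $\nabla A_r(\mathcal K_{r,\gamma})$ is a compact subset of the interior of $K_r$. So is its closed $\rho_\gamma$-neighborhood, for small enough $\rho_\gamma$. On $G_{r,\gamma}$, the parameter $\zeta_r(v)$ therefore lies in a fixed compact subset of $\Theta_r$, where the divergence is bounded. Off $G_{r,\gamma}$ we have $\zeta_r(v)=\eta_r^*$, and
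\begin{equation}
\label{eq:condkl}
\E\,\KL(P_{r,\eta_r^*}\|\mu_r)=\E\big[\ip{\eta_r^*}{M_r}-A_r(\eta_r^*)\big]\le\E\ip{\eta_r^*}{M_r-\nabla A_r(0)}\le C
\end{equation}
by the Cauchy--Schwarz inequality.

(b) Take $\gamma=1/2$ and $v'=v/\Prob(G_{r,1/2})$. Let $Q_r$ be the mixture $\E P_{r,\zeta_r(v')}$, and use the convexity of $\KL$.

(c) The law of $X_r$ given $X_1,\dots,X_{r-1}$ is a mixture of the laws $P_{r,\eta_r^*}$. The claim follows from the chain rule, convexity and \eqref{eq:condkl}.
\end{proof}

Since $D(\theta)=\KL(P^*\|\mu)-\E H_\theta+A(\theta)$, fact (F3) gives
\begin{equation}
\label{eq:test}
D(\theta)\ge\E_QH_\theta-\E H_\theta-\KL(Q\|\mu)
\end{equation}
for every law $Q$ under which $H_\theta$ is integrable. We also record that for a unit vector $v$ with $\ip v{h_r}=|h_r|$,
\begin{equation}
\label{eq:gain}
\E\big[\one_{G_{r,\gamma}}\ip v{\eta_r}\big]
=\Prob(G_{r,\gamma})|h_r|-\sum_t\E\big[\one_{G_{r,\gamma}^c}\ip v{\theta_{rt}Y_t}\big]
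\ge\frac{|h_r|}2-C\sqrt\gamma\sum_t\|\theta_{rt}\| .
\end{equation}
This uses only $\E Y_t=0$ and the Cauchy--Schwarz inequality. It holds for every $\theta$, normalizable or not, and $C$ does not depend on $\gamma$.

The next lemma is the main step. If the $h_r$ are large, then resampling a small fraction of the coordinates raises $H_\theta$ by much more than it costs in entropy.

\begin{lemma}
\label{lem:coercive}
For every $\omega>0$ and every normalizable $\theta$,
\[
N_1(\theta)\le\omega N_2(\theta)+C_\omega\big(D(\theta)+p\big).
\]
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1/2]$ and put $\delta=\rho_\gamma\sqrt\gamma$. Choose unit vectors $v_r$ with $\ip{v_r}{h_r}=|h_r|$. Draw $X\sim P^*$ and compute all the parameters $\zeta_r=\zeta_r(\rho_\gamma v_r)$ from $X$. Let $S\subset V$ contain each node independently with probability $\delta$, independently of $X$. Form $X'$ by replacing $X_r$, for each $r\in S$, with a conditionally independent draw from $P_{r,\zeta_r}$. Let $Q$ be the law of $X'$.

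We first bound the entropy cost. For a fixed set $S$, the chain rule and convexity bound the divergence of the law of $X'$ from $\mu$ by
\[
\KL(P^*_{S^c}\|\mu_{S^c})+\sum_{r\in S}\E\,\KL(P_{r,\zeta_r}\|\mu_r),
\]
where the subscript $S^c$ denotes a marginal. By Lemma~\ref{lem:good} this is at most $C_\gamma p$. Averaging over $S$ gives $\KL(Q\|\mu)\le C_\gamma p$.

Next we compute the gain. Given $X$, the coordinates of $X'$ are independent, and
\[
\E[B_r(X_r')\mid X]=B_r+\delta U_r,\qquad U_r=M_r-B_r+\rho_\gamma v_r\one_{G_{r,\gamma}},\qquad\E|U_r|^2\le C .
\]
Also $\E[|B_r(X'_r)|\mid X]\le|B_r|+\E[|B_r|\mid X_{-r}]+C_\gamma$ is square-integrable, so $H_\theta$ is $Q$-integrable. Since $H_\theta$ is affine in each $B_r$ separately,
\[
\E_QH_\theta-\E H_\theta=\delta\sum_r\E\ip{\eta_r}{U_r}+\delta^2\sum_{r<t}\E\ip{U_r}{\theta_{rt}U_t}.
\]
Because $\eta_r$ is a function of $X_{-r}$, we have $\E\ip{\eta_r}{M_r-B_r}=0$. By \eqref{eq:gain} and the choice of $\delta$,
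\[
\E_QH_\theta-\E H_\theta\ge\delta\rho_\gamma\Big(\frac{N_1}2-C\sqrt\gamma N_2\Big)-C\delta^2N_2\ge\delta\rho_\gamma\Big(\frac{N_1}2-C'\sqrt\gamma N_2\Big),
\]
with $C'$ independent of $\gamma$. Insert both estimates in \eqref{eq:test}, and choose $\gamma$ so that $2C'\sqrt\gamma\le\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Each edge satisfies
\begin{equation}
\label{eq:split}
\|\theta_{rt}\|\le\|\Pi_r\theta_{rt}\Pi_t\|+\|(I-\Pi_r)\theta_{rt}\|+\|(I-\Pi_t)\theta_{tr}\| .
\end{equation}
So Theorem~\ref{thm:ball} and Lemma~\ref{lem:good}(b) give $N_2\le F+C_0(p+N_1)$ for every normalizable $\theta$. Lemma~\ref{lem:coercive} with $\omega=1/(2C_0)$ then gives
\begin{equation}
\label{eq:coercive}
N(\theta)\le C_1\big(D(\theta)+F(\theta)+p\big).
\end{equation}

Apply (F1) to the centered entries of $Y_r$ and $Y_rY_t^T$. By \eqref{eq:centered}, with probability at least $1-p^{-4}$,
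\[
|(P_n-\E)H_\theta|\le C_2\eps N(\theta)\qquad\text{for all }\theta .
\]
Assume that $C_1C_2\eps\le1/2$ and $\lambda\ge2C_1C_2\eps$. On this event, apply \eqref{eq:coercive} to both $\theta$ and $\theta^*$ to obtain
\begin{align*}
J(\theta)-J(\theta^*)&\ge D(\theta)+\lambda F(\theta)-\lambda F(\theta^*)-C_2\eps\big(N(\theta)+N(\theta^*)\big)\\
&\ge\tfrac12D(\theta)+\tfrac12\lambda F(\theta)-\tfrac32\lambda F(\theta^*)-2C_1C_2\eps p .
\end{align*}
Hence every $\theta$ with $J(\theta)\le J(\theta^*)$ satisfies
\[
D(\theta)+\lambda F(\theta)\le3\lambda F(\theta^*)+4C_1C_2\eps p .
\]
By \eqref{eq:coercive}, this sublevel set is bounded. By Fatou's lemma, $J$ is lower semicontinuous, so it attains its minimum there.

The coordinates of $B_r$ and $B_rB_t^T$ for $r<t$, together with the constant function, are linearly independent under the product measure $\mu$. By H\"older's inequality, $A$ is therefore strictly convex where it is finite, and the minimizer is unique.
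\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Let $\theta$ be normalizable and let $r$ be a Poisson node. We take $\mu_r$ to be Poisson$(1)$, so that $A_r(\eta)=e^\eta-1$. Each $\theta_{rt}$ is a row vector. Put $W_r=\sum_t\|\theta_{rt}\|$ and $\eta=h_r+\rho W_r$, and choose unit vectors $v_t$ with $\theta_{rt}v_t=\|\theta_{rt}\|$.

Let $Q$ be the product of $P_{r,\eta}$ and the laws $Q_t$, $t\ne r$, that Lemma~\ref{lem:good}(b) provides for the shifts $\rho v_t$. Under $Q$, the terms of \eqref{eq:centered} that contain $Y_r$ have total mean $\eta(A_r'(\eta)-b_r)$. The other terms have total mean at least $-CN$. Also $\E\bar H_\theta\le CN$ and
\[
\KL(Q\|\mu)\le\eta A_r'(\eta)-A_r(\eta)+Cp .
\]
Since $|\eta|\le N$, inequality \eqref{eq:test} gives $D\ge e^\eta-C(N+p)$. With $T=D+N+p$, this means
\[
\rho W_r\le|h_r|+\log(CT).
\]

Use this bound in \eqref{eq:split} at the Poisson nodes, where now $\Pi_r=0$, and use Theorem~\ref{thm:ball} at the others. As $T\ge2$, we get $N_2\le F+C(N_1+p\log T)$. Lemma~\ref{lem:coercive} then gives $N\le C_3(D+F+p\log T)$. Finally,
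\[
p\log T\le\frac{T}{2C_3}+p\log(2C_3p),
\]
so $N\le C(D+F+p\log p)$. This is \eqref{eq:coercive} with $p\log p$ in place of $p$, and the rest of the previous proof is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use many regular bipartite graphs with weak edges. In this appendix, constants depend only on the family.

Let $Z=\ip uB-\E_{\mu_1}\ip uB$, and choose $a>0$ with $Z\ge-a$. Since $0\in\Theta_1$, there are $\sigma>0$ and $\delta_0\in(0,1]$ with $\E_{\mu_1}\exp(|B|/\sigma+2\delta_0a|Z|)<\infty$. For $s\ge-\delta_0a$, put
\[
g(s)=\log\E_{\mu_1}e^{-sZ},\qquad \nu_s=e^{-sZ-g(s)}\mu_1 .
\]
The function $g''$ is positive and continuous. We have $g(0)=g'(0)=0$, and $g(s)\le as$ for $s\ge0$. Therefore
\begin{equation}
\label{eq:g}
0\le g(s)\le C\min(s^2,|s|)\qquad(s\ge-\delta_0a).
\end{equation}
The law of $Z$ under $\nu_s$ decreases stochastically in $s$. Hence $\E_{\nu_s}e^{\delta_0aZ}\le C$ and $\E_{\nu_s}Z^4\le C$, uniformly in $s\ge-\delta_0a$.

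\paragraph{The models.}
Put $d=\lceil8\sqrt{n/\log p}\,\rceil$ and $k=\lfloor p/(2d)\rfloor$. For $p\ge p_0$ we have $k\ge p^{1/3}$ and $k\ge cp\sqrt{\log p/n}$. Fix disjoint sets $V_1,V_2\subset V$ of size $dk$, and a constant $\delta\le\delta_0/2$ to be chosen below.

Let $\mathcal W$ be the convex set of non-negative $V_1\times V_2$ matrices whose row and column sums all equal $\delta$. With $Z_r=Z(x_r)$, define
\[
P_W=\exp\Big(-\sum_{r\in V_1,\,t\in V_2}W_{rt}Z_rZ_t-\Psi(W)\Big)\mu ,
\]
where $\Psi$ is the log-partition function. It is finite at $W$ and at $2W$, because $Z_rZ_t\ge-a(Z_r+Z_t)-a^2$. It is non-negative by Jensen's inequality.

Extend $W$ symmetrically, and by zero outside $V_1\cup V_2$. The conditional law of $X_r$ is $\nu_{S_r}$, where $S_r=\sum_tW_{rt}Z_t\ge-\delta a$. The uniform moment bounds and Jensen's inequality give $\E S_r^2\le C$ and $\E e^{aS_r}\le C$. Also $d\nu_s/d\mu_1\le\exp(a\max(s,0)+\delta_0a|Z|)$, so $\E e^{|B_r|/\sigma}\le C$. Since $\eta_r=-S_ru$, every $P_W$ lies in $\mathcal P(\Lambda_0)$ for a constant $\Lambda_0$.

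\paragraph{One sample carries little information.}
Let $W$ be $\delta/d$ times the adjacency matrix of a $d$-regular bipartite graph on $V_1\cup V_2$. Convexity of $s\mapsto\Psi(sW)$ gives
\[
\KL(P_W\|\mu)\le\Psi(2W)-2\Psi(W)\le\Psi(2W).
\]
Let $\bar Z_t$ be the average of $Z_r$ over the $d$ neighbors of $t\in V_2$. Integrating out $V_2$ and applying (F4), we obtain
\[
\Psi(2W)=\log\E_\mu\prod_{t\in V_2}e^{g(2\delta\bar Z_t)}\le\frac1d\sum_{t\in V_2}\log\E_\mu e^{d\,g(2\delta\bar Z_t)} .
\]
By \eqref{eq:g}, $d\,g(2\delta\bar Z_t)\le C\delta\,d\min(\bar Z_t^2,|\bar Z_t|)$. By Bernstein's inequality, $d\min(\bar Z_t^2,|\bar Z_t|)$ exceeds $x$ with $\mu$-probability at most $2e^{-cx}$. We can therefore fix $\delta$ so small that each expectation on the right is at most $e$. This gives
\begin{equation}
\label{eq:info}
\KL(P_W\|\mu)\le k .
\end{equation}

\paragraph{Different matrices give separated models.}
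We claim that for $W\in\mathcal W$ and any real $V_1\times V_2$ matrix $\Delta$,
\begin{equation}
\label{eq:var}
\Var_{P_W}\Big(\sum_{r,t}\Delta_{rt}Z_rZ_t\Big)\ge c\|\Delta\|^2 .
\end{equation}
For $t\in V_2$, let $\Delta_t$ be the corresponding column and put $T_t=\sum_r\Delta_{rt}Z_r$. The nodes in $V_2$ are independent given $X_{V_1}$. So the variance in \eqref{eq:var} is at least $\sum_t\E[g''(S_t)T_t^2]$.

Fix $t$ with $\Delta_t\ne0$, and now condition on $X_{V_2}$. Then $T_t$ is a sum of independent terms, with fourth central moment at most $C|\Delta_t|^4$ and variance $\sum_r\Delta_{rt}^2g''(S_r)$. This variance is at most $C|\Delta_t|^2$. Its mean is at least $c|\Delta_t|^2$, because each $S_r$ lies in a fixed compact interval with probability at least $1/2$. So it is at least $c|\Delta_t|^2$ with probability at least $c$. By (F2), there is a constant $c_1>0$ with $\Prob(|T_t|\ge c_1|\Delta_t|)\ge c_1$.

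Choose a constant $s_0$ with $\Prob(S_t>s_0)\le c_1/2$. As $g''\ge c$ on $[-\delta a,s_0]$, we get $\E[g''(S_t)T_t^2]\ge c|\Delta_t|^2$. This proves \eqref{eq:var}.

The variance in \eqref{eq:var} is the second derivative of $\Psi$ along a segment of $\mathcal W$ with direction $\Delta$. Hence, for $W,W'\in\mathcal W$,
\begin{equation}
\label{eq:aff}
-\log\int\sqrt{dP_W\,dP_{W'}}=\frac{\Psi(W)+\Psi(W')}2-\Psi\Big(\frac{W+W'}2\Big)\ge c\|W-W'\|^2 .
\end{equation}

\paragraph{A packing.}
Split each of $V_1$ and $V_2$ into $d$ groups of size $k$. Join each of the $d^2$ pairs of groups on opposite sides by a perfect matching. This gives a $d$-regular graph with $e_0=d^2k$ edges, in $(k!)^{d^2}\ge(k/e)^{e_0}$ ways. At most $2^{e_0}k^{e_0/2}$ of these graphs share half or more of their edges with a given one.

A greedy choice therefore yields a set $\mathcal W_0$ of scaled adjacency matrices, any two of which satisfy $\|W-W'\|^2\ge\delta^2k$. For $p\ge p_0$, its size satisfies
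\[
\log|\mathcal W_0|\ge e_0\log\frac{\sqrt k}{2e}\ge\frac{d^2k\log p}{12}\ge5nk .
\]
By \eqref{eq:aff}, the affinities $\int\sqrt{dP_W\,dP_{W'}}$ between its members are at most $e^{-s}$, where $s=c_2k$ for a constant $c_2\le1$. We enlarge $p_0$ so that $s\ge6$.

\paragraph{Conclusion.}
Put $n_0=\lceil e^{s/2}\rceil\le e^k$. We claim that for any law $Q$, fewer than $n_0$ members of $\mathcal W_0$ satisfy $\KL(P_W\|Q)\le s/8$. Given $n_0$ members, partition the sample space into sets $E_W$ according to which has the largest density. The affinity bound gives $P_W(E_W)\ge1-n_0e^{-s}\ge1/2$. Some $E_W$ has $Q(E_W)\le1/n_0$. For that member, (F3) gives $\KL(P_W\|Q)\ge s/4-\log2>s/8$, which proves the claim.

Now draw $W$ uniformly from $\mathcal W_0$ and the samples from $P_W$. Let $E$ be the event $\KL(P_W\|\hat P)\le s/8$. If the samples were instead drawn from $\mu$, independently of $W$, then $E$ would have probability at most $n_0/|\mathcal W_0|\le e^{-4nk}$. By (F3) and \eqref{eq:info},
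\[
\Prob(E)\le\frac{nk+\log2}{4nk}\le\frac12 .
\]
Since $s/8\ge cp\sqrt{\log p/n}$, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:node}}

We keep the notation of Appendix~\ref{app:joint} and fix a pointed node $r$. For $\Delta=\theta_{r\cdot}-\theta^*_{r\cdot}$, write
\[
\Delta h=h_r-h_r^*,\qquad\Delta\eta=\Delta h+\sum_t\Delta_{rt}Y_t,\qquad |\Delta|_*=|\Delta h|+\sum_t\|\Delta_{rt}\| .
\]
Let $\phi(z)=\sum_j\min(z_j^2,|z_j|)$, and put $\Phi(\Delta)=\E[\one_G\,\phi(\Delta\eta)]$ with $G=G_{r,\gamma}$. Part (a) of the next lemma passes from prediction error to parameter error by conditioning on all but one variable, as in \cite{km,wu}.

\begin{lemma}
\label{lem:pop}
For a small enough constant $\gamma$, the following hold.
\begin{enumerate}
\item[(a)] For every $\Delta$ and $t$, $\Phi(\Delta)\ge c\min(\|\Delta_{rt}\|^2,\|\Delta_{rt}\|)$.
\item[(b)] If $\theta_{r\cdot}$ is admissible, then $\Phi(\Delta)\ge c|\Delta|_*-C$.
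\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some row $w$ of $\Delta_{rt}$, say the $j$th, has $|w|\ge\|\Delta_{rt}\|/\sqrt{m_r}$. Given $X_{-t}$, the coordinate $(\Delta\eta)_j$ equals $\ip w{B_t}$ plus a constant. The event $G_{t,1/2}$ is determined by $X_{-t}$. On it, the conditional variance is at least $c|w|^2$ and the fourth central moment is at most $C|w|^4$, by compactness. By (F2), $\Prob(|(\Delta\eta)_j|\ge c_1|w|)\ge c_1$, with $c_1$ independent of $\gamma$. It suffices to take $\gamma\le c_1/2$.

(b) We have $\phi(z)\ge|z|-m_r$. Applying \eqref{eq:gain} to $\Delta$ gives
\[
\Phi(\Delta)\ge\tfrac12|\Delta h|-C\sqrt\gamma\sum_t\|\Delta_{rt}\|-m_r .
\]
Apply Theorem~\ref{thm:ball} to $\theta_{r\cdot}$ and to $\theta^*_{r\cdot}$. Since $|h_r^*|=|\E\eta_r^*|\le\Lambda$, this gives $\sum_t\|\Delta_{rt}\|\le C(1+|\Delta h|)$. The claim follows for small $\gamma$.
\end{proof}

Fix such a $\gamma$. By part (b), we can also fix a constant $R$ such that $\Phi(\Delta)\ge1$ whenever $\theta_{r\cdot}$ is admissible and $|\Delta|_*=R$. The loss decomposes as
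\begin{equation}
\label{eq:decomp}
\ell_r(\theta_{r\cdot})-\ell_r(\theta_{r\cdot}^*)=P_n\big[A_r(\eta_r^*+\Delta\eta)-A_r(\eta_r^*)-\ip{M_r}{\Delta\eta}\big]-P_n\ip{B_r-M_r}{\Delta\eta}.
\end{equation}
The entries of $B_r-M_r$ and $(B_r-M_r)Y_t^T$ have mean zero. By (F1), with probability at least $1-p^{-4}$, the last term is at most $C\eps|\Delta|_*$ in absolute value for all $\Delta$.

The expression in square brackets is non-negative and convex in $\Delta\eta$, and it may equal $+\infty$. On a compact neighborhood of $\mathcal K_{r,\gamma}$ we have $\nabla^2A_r\succeq cI$. So on $G$ the expression is at least $c|\Delta\eta|^2$ when $|\Delta\eta|\le c$, and by convexity at least $c|\Delta\eta|$ otherwise. In all cases it is at least $c\one_G\phi(\Delta\eta)$.

The function $z\mapsto\min(z^2,|z|)$ is $2$-Lipschitz and vanishes at $0$. Apply symmetrization and then (F5) to each coordinate of $\Delta\eta$, conditionally on the samples. With $q=4\log p$, this gives
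\[
\Big\|\sup_{|\Delta|_*\le R}\big|P_n[\one_G\phi(\Delta\eta)]-\Phi(\Delta)\big|\Big\|_q\le CR\,\Big\|\,\Big|\frac1n\sum_i\xi_i\Big|+\max_t\Big|\frac1n\sum_i\xi_iY_t^{(i)}\Big|\,\Big\|_q\le C\eps ,
\]
where the last step is (F1). Substituting in \eqref{eq:decomp}, we find that with probability at least $1-2p^{-4}$,
\begin{equation}
\label{eq:basic}
\ell_r(\theta_{r\cdot})-\ell_r(\theta_{r\cdot}^*)\ge c\,\Phi(\Delta)-C\eps\qquad\text{whenever }|\Delta|_*\le R .
\end{equation}

For $\eps\le c$, the right side is positive at every admissible point with $|\Delta|_*=R$. The loss and the admissible set are convex, so the left side is also positive at every admissible point with $|\Delta|_*>R$. Since $\ell_r$ is lower semicontinuous and the admissible set is closed, a minimizer exists, and every minimizer has $|\Delta|_*<R$.

By \eqref{eq:basic}, every minimizer has $\Phi(\Delta)\le C\eps$. Lemma~\ref{lem:pop}(a) gives $\max_t\|\Delta_{rt}\|\le C\sqrt\eps$. A union bound over $r$ has failure probability at most $2p^{-3}\le1/p$. Finally, the stated sample size makes $C\sqrt\eps<\kappa/2$.\qed

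\section{Proof of Theorem \ref{thm:sharp}}

In this appendix, constants depend only on $k$ and $\beta$. Let $y^{(i)}$ be the $i$th observation at node $r$, and put $y_j=(y_j^{(i)})_{i\le n}$. Let $U_t\in\R^n$ be the vector of observations at node $t\ne r$. After rescaling, its entries are gamma variables with shape $\beta$ and mean $1$.

We have $\E[ky_j^{(i)}]=1$ and $\E\log y_j^{(i)}=\psi(a)-\psi(ka)$. So $\tau^*>0$ by Jensen's inequality. By the law of large numbers, we may condition on responses such that, for every $j$,
\begin{equation}
\label{eq:lln}
\frac1n\sum_iky_j^{(i)}\to1,\qquad-\frac\beta n\sum_i\log(ky_j^{(i)})\to\tau^* .
\end{equation}

We use the usual concentration parameters at node $r$. Since $K_t=[0,\infty)$, admissibility says that all intercepts and slopes are non-negative. Thus each vector $\alpha_j=(\alpha_j^{(i)})_{i\le n}$ of fitted concentrations ranges freely over the closed cone $\mathcal C$ generated by the all-ones vector $\one$ and the $U_t$. Up to an additive constant, $n\ell_r=\sum_if_i(\alpha^{(i)})$, where
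\[
f_i(\alpha)=\log\int\prod_jx_j^{\alpha_j-1}dx-\sum_j\alpha_j\log y_j^{(i)}
\]
and the integral is over the simplex.

\paragraph{Existence for $\tau<\tau^*$.}
Write $s=\sum_j\alpha_j$. Restrict the integral to the smaller simplex $\{x:x_j\ge\alpha_j/(1+s)\text{ for all }j\}$, which has volume $c(1+s)^{1-k}$. There the integrand is at least $e^{-1}\prod_j(\alpha_j/s)^{\alpha_j}$. Hence
\[
f_i(\alpha)\ge s\,\KL\big(\alpha/s\,\big\|\,y^{(i)}\big)-(k-1)\log(1+s)-C .
\]
The first term is non-negative, continuous and positively homogeneous in $\alpha\ge0$. It vanishes only when $\alpha$ is a multiple of $y^{(i)}$. So the loss is coercive on $\mathcal C^k$, and attains its minimum, unless $\mathcal C^k$ contains a non-zero point with $\alpha^{(i)}=s_iy^{(i)}$ for all $i$.

To exclude such points, define $w_j\in\R^n$ by
\[
w_j^{(i)}=\frac1{ky_j^{(i)}}-1 .
\]
At such a point, $\sum_j\ip{w_j}{\alpha_j}=\sum_is_i\sum_j(1/k-y_j^{(i)})=0$. It therefore suffices that every $w_j$ has positive inner product with every generator of $\mathcal C$.

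By \eqref{eq:lln}, $\ip{w_j}{\one}\ge-\sum_i\log(ky_j^{(i)})>0$ for large $n$. For the other generators,
\[
\Prob\big(\ip{w_j}{U_t}\le0\big)\le\E e^{-\beta\ip{w_j}{U_t}}=\prod_i\big(ky_j^{(i)}\big)^\beta=e^{-(\tau^*+o(1))n}.
\]
A union bound over fewer than $kp$ pairs $(j,t)$ completes this case.

\paragraph{Non-existence for $\tau>\tau^*$.}
We show that, with probability tending to one, each vector $z=ky_j$ lies in the convex hull of the $U_t$. Then $\alpha^{(i)}=sy^{(i)}$ is feasible for every $s>0$. By Stirling's formula, $f_i(sy^{(i)})=-\frac{k-1}2\log s+O(1)$ as $s\to\infty$, so the loss is unbounded below. We use the half-space method of Dyer, F\"uredi and McDiarmid \cite{dfm}.

Let $U$ have the law of $U_t$, and let $\tilde U=(z_iU_i)_{i\le n}$. Fix $w\ne0$. The variable $\ip w{\tilde U-z}=\sum_iw_iz_i(U_i-1)$ is centered and has bounded kurtosis. By (F2), it is positive with probability at least a constant $c_1$. The log-likelihood ratio of the law of $\tilde U$ to that of $U$, evaluated at $\tilde U$, is
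\[
\beta\sum_i\big[(z_i-1)U_i-\log z_i\big].
\]
Its mean is $I=\beta\sum_i(z_i-1-\log z_i)$, which equals $(\tau^*+o(1))n$ by \eqref{eq:lln}. Its variance is at most $\beta k^2n$. By Chebyshev's inequality, it exceeds $I+C\sqrt n$ with probability at most $c_1/2$. Changing measure gives, uniformly in $w\ne0$,
\[
\Prob\big(\ip w{U-z}>0\big)\ge q_n:=\tfrac12c_1e^{-I-C\sqrt n}=e^{-(\tau^*+o(1))n}.
\]

For large $n$ we have $p>n$, and almost surely any $n$ of the vectors $U_t-z$ are linearly independent. Suppose that $z$ is outside the convex hull. Then the cone $\{w:\ip w{U_t-z}\le0\text{ for all }t\}$ is non-zero and contains no line. So it has an extreme ray, which is orthogonal to $n-1$ of the vectors $U_t-z$. Those vectors determine the ray up to sign, and they are independent of the other $p-n$ vectors. The probability of this event is therefore at most
\[
2\binom{p-1}{n-1}(1-q_n)^{p-n}\le2\exp\big(n\log p-(p-n)q_n\big).
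\]
This tends to zero, because $n\log p=O(n^2)$ while $(p-n)q_n=e^{(\tau-\tau^*+o(1))n}$. A union bound over the $k$ values of $j$ completes the proof.\qed

\end{document}
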